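\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ddim}{\mathrm{ddim}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\mc}{\mathrm{mc}}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}

\title{Equilateral Sets and the Cost of Classifying Metric Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gottlieb, Kontorovich and Krauthgamer [IEEE Trans.\ Info.\ Theory, 2014] gave a classifier for metric data whose evaluation time is exponential in the doubling dimension. Their two examples are $k$-sparse time series under Edit Distance with Real Penalty (ERP) and planar $k$-point sets under earthmover distance. On both, their analysis allows $k^{O(k)}\log n$ distance computations between a test point and a sample of size $n$.

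We show that $2^{O(k)}\log n$ computations suffice. We also show that any classifier that sees the test point only through its distances to the sample needs $2^{\Omega(k)}$ of them under ERP and $2^{\Omega(k^{1/6})}$ under earthmover distance. This holds with exact distances, the largest possible margin, and unlimited data and preprocessing. Dimension alone does not explain it, since polynomially many computations suffice in $\ell_1^k$.

The lower bounds come from two constructions of sets whose pairwise distances are all exactly equal. In particular, there are $2^{\Omega(k)}$ binary strings of length $k$ at the same Levenshtein distance from one another. Under Hamming distance there are at most $k+1$.
\end{abstract}

\section{Introduction}

Proximity-based classifiers are attractive because they need only a routine that computes distances. The same algorithm then handles strings, images and time series. Von Luxburg and Bousquet \cite{vLB} developed a large-margin theory for such classifiers, based on Lipschitz functions. Gottlieb, Kontorovich and Krauthgamer \cite{GKK} made it algorithmic: after training on $n$ points of a metric space $\X$, their classifier labels a test point in time $2^{O(\ddim(\X))}\log n$, where $\ddim$ is the doubling dimension. They applied it to $k$-sparse time series under ERP and to planar $k$-point sets under earthmover distance, and bounded both dimensions by $O(k\log k)$.

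For an abstract metric, exponential dependence on the dimension is clearly necessary. In an \emph{equilateral} set, where all distances are equal, comparing the test point with a sample point reveals nothing unless the two coincide. But in familiar geometries equilateral sets are small. They have at most $k+1$ points in $k$-dimensional Euclidean or Hamming space, and $O(k\log k)$ points in $\ell_1^k$ \cite{AP}. Nearly equilateral sets are no substitute. The Hamming cube has exponentially large ones, yet $k+1$ exact distances from a test point determine its distances to an entire sample.

This leaves open whether the exponential cost is needed in the spaces for which the classifier of \cite{GKK} was proposed. The question is natural for ERP, which is just the $\ell_1$ distance minimized over ways of inserting zeros.

\paragraph*{Our contribution}
We show that both spaces contain very large equilateral sets, and hence that neither admits a classifier using polynomially many distances to the sample.

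Our main result, proved in Section~\ref{sec:edit}, is that \emph{every} edit metric over at least two letters has an equilateral set of $2^{\Omega(k)}$ strings of length $k$. This covers the Levenshtein distance, the insertion--deletion distance, and ERP on $\{1,2\}^k$. In the language of coding theory, these metrics have equidistant codes of positive rate. We are not aware of an earlier superpolynomial construction for any of them.

In Section~\ref{sec:emd} we construct $2^{\Omega(k^{1/6})}$ planar $k$-point sets at equal earthmover distances. The method is different: we add up several distance functions whose fluctuations cancel exactly.

Section~\ref{sec:eval} draws the consequences for classification. It also sharpens both dimension bounds of \cite{GKK} to $O(k)$. For ERP, the dependence of their evaluation time on $k$ is therefore optimal up to the constant in the exponent. For earthmover distance, a gap between $k^{1/6}$ and $k$ remains in the exponent.

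\section{Definitions and notation}

\paragraph*{Metric spaces}
We write $[m]=\{1,\dots,m\}$. A subset of a metric space $(\X,\rho)$ is \emph{equilateral} if all pairs of distinct points in it are at the same distance. The \emph{doubling dimension} $\ddim(\X)$ is the least $d$ such that, for all $r$, any ball of radius $r$ is contained in a union of at most $2^d$ balls of radius $r/2$.

\paragraph*{Edit metrics}
Let $c$ be a metric on $\Sigma\cup\{\bot\}$, where $\Sigma$ is an alphabet and $\bot$ is a \emph{gap}. An \emph{alignment} of two strings inserts gaps so that their lengths agree and writes one above the other, with no column of two gaps. Its cost is the sum of $c$ over the columns. The \emph{edit metric} $\rho(u,v)$ is the least cost of an alignment. The \emph{weight} $w(u)$ of a string is $\sum_i c(u_i,\bot)$.

Unit costs give the Levenshtein distance. Raising the cost of two distinct letters to $2$ gives the insertion--deletion distance. Taking $\Sigma=\R\setminus\{0\}$, $\bot=0$ and $c(s,t)=|s-t|$ gives ERP \cite{CN}. Zero entries of a time series do not affect ERP, so the space $\Y_k$ of $k$-sparse series consists of the strings of length at most $k$ over this alphabet.

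\paragraph*{Earthmover distance}
For multisets $S,T\subset\R^2$ of equal size, $\mc(S,T)$ is the least total Euclidean length of a perfect matching between them. As in \cite{GKK}, $\X_k$ is the space of $k$-point multisets in $[0,1]^2$ with the metric $\frac1k\mc$.

\paragraph*{Distance-based classifiers}
A learner receives a sample drawn from a distribution on $\X\times\{-1,1\}$ and may process it in any way. The resulting classifier is \emph{distance-based} if it accesses a test point $x$ only through \emph{queries}. A query names a sample point $x_i$ and returns the exact value of $\rho(x,x_i)$. Queries may be adaptive and randomized, and all other computation is free. The classifier of \cite{GKK} is of this kind, as are nearest neighbor rules and kernel machines whose kernel is a function of the distance.

\section{Evaluation bounds}\label{sec:eval}

This section translates our constructions into bounds on the number of queries. We first remove a logarithmic factor from the dimension estimates of \cite{GKK}.

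\begin{lem}\label{lem:ddim}
Both $\X_k$ and $\Y_k$ have doubling dimension $O(k)$.
\end{lem}
\begin{proof}
Let $E$ be a subset of a ball of radius $r$ with all pairwise distances above $r/2$. The balls of radius $r/2$ around a maximal such set cover the large ball, so it suffices to show $|E|\le100^k$. In a normed space of dimension $2k$, comparing volumes gives $|E|\le 5^{2k}$.

In $\X_k$, order each member of $E$ according to an optimal matching with the center. This places $E$ in a ball of radius $r$ of the norm $\frac1k\sum_i\|v_i\|_2$ on $(\R^2)^k$ and decreases no distance.

In $\Y_k$, align each member of $E$ optimally with the center, and pad with zeros to $2k$ columns. The letters of the center occupy one of at most $4^k$ sets of columns. The members of $E$ that yield the same set lie, after padding, in a ball of radius $r$ in $\ell_1^{2k}$. Again no distance has decreased.
\end{proof}

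The next lemma is the folklore argument for linear search, stated for learning.

\begin{lem}\label{lem:scan}
Let $E$ be an equilateral set of even size $N$. Label half of its points $1$ and the rest $-1$, and draw examples uniformly from $E$. For any sample, a distance-based classifier that makes $q$ queries on average has generalization error at least $\frac12-\frac{2q}{N}$.
\end{lem}
\begin{proof}
The bound is linear in $q$, so we may fix the classifier's random bits. We may also assume that it never repeats a query. Let $Q$ be the set of points it queries when every answer is the common distance. All test points outside $Q$ receive the same label, so the error is at least $\frac12-|Q|/N$. These test points cost $|Q|$ queries each, and the $i$th point of $Q$ costs at least $i$. Hence $q\ge|Q|/2$.
\end{proof}

The labeling in Lemma~\ref{lem:scan} has Lipschitz constant $2/\diam(E)$, the smallest possible for a nonconstant labeling. Theorems~\ref{thm:edit} and~\ref{thm:emd} below now give the following.

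\begin{cor}\label{cor:main}
On each of $\Y_k$ and $\X_k$ there is a distribution with noiseless labels, whose two classes are as far apart as the diameter of its support, with the following property. Whatever the sample size, a distance-based classifier with generalization error at most $0.49$ makes on average
\begin{itemize}
\item[(a)] $2^{\Omega(k)}$ queries, in the case of $\Y_k$;
\item[(b)] $2^{\Omega(k^{1/6})}$ queries, in the case of $\X_k$.
\end{itemize}
Bound (a) also holds for $\{0,1\}^k$ under the Levenshtein distance.
\end{cor}

By Lemma~\ref{lem:ddim}, the classifier of \cite[Section 4]{GKK}, with its accuracy parameter fixed, makes $2^{O(k)}\log n$ queries in both spaces. Its generalization bound gives small error on these distributions already for $n=2^{O(k)}$. Thus (a) is tight up to the constant in the exponent.

\subsection{Comparison with previous lower bounds}

Krauthgamer and Lee \cite{KL} proved lower bounds exponential in the doubling dimension for black-box nearest neighbor search. There the query point may come from an arbitrary metric extension of the data set. In Corollary~\ref{cor:main} the metric is known in full, the test point has the same distribution as the sample, and only its label is requested.

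For ERP, \cite[Section 6]{GKK} exhibits $2^{k/2}$ points of $\{1,2\}^k$ with distances between $\lfloor k/35\rfloor$ and $k$. Theorem~\ref{thm:edit} shrinks this range to a single value and keeps the size exponential. For the Levenshtein distance, Bhattacharya et al.\ \cite{BDG} embed the Hamming cube isometrically at constant rate. Equilateral sets obtained through such an embedding have only $O(k)$ points.

The restriction to sample points matters. A binary string can be recovered from polynomially many Levenshtein distances to specially designed strings \cite{HLW}. Corollary~\ref{cor:main} does not constrain algorithms that design such strings or read the test point directly.

\subsection{Comparison with the $\ell_1$ metric}

Under Hamming distance, $\rho(x,\cdot)$ is an affine function on $\{0,1\}^k$. Its values on a sample are thus determined by its values on an affine basis of the sample, which has at most $k+1$ points. An approximate version holds for real vectors. The proof uses optimal designs in the manner of \cite{LSW}.

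\begin{lem}\label{lem:l1}
Let $S\subset\ell_1^k$ be finite and let $0<\gamma\le1$. There are $O(k^8/\gamma^4)$ points of $S$ whose distances to any $x\in\ell_1^k$ determine all distances from $x$ to $S$ up to an additive $\gamma\,\diam(S)$.
\end{lem}
\begin{proof}
Assume $\diam(S)=1$ and put $J=\lceil4k^3/\gamma^2\rceil$. Round each coordinate of each $s\in S$ to one of $J$ values, obtaining $\tilde s$ with $\|s-\tilde s\|_1\le k/J$. The function $v(s)=\|x-\tilde s\|_1$ is within $k/J$ of $f(s)=\|x-s\|_1$. It lies in a space $V\subset\R^S$ of dimension $r\le kJ$ that does not depend on $x$.

The Kiefer--Wolfowitz theorem \cite{KW} gives a probability measure $\nu$ on $O(r^2)$ points of $S$ such that $\|u\|_\infty\le\sqrt r\,\|u\|_{L_2(\nu)}$ for all $u\in V$. Query these points, and let $\hat v$ be the $L_2(\nu)$-projection of $f$ onto $V$. Then $\|\hat v-v\|_{L_2(\nu)}\le k/J$, and so $\|\hat v-f\|_\infty\le(\sqrt r+1)k/J\le\gamma$.
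\end{proof}

Consequently, in $\ell_1^k$ the Lipschitz extension $\min_i(y_i+L\rho(x,x_i))$ can be evaluated to within $\eps$ by a number of queries polynomial in $k$ and $L\,\diam(S)/\eps$. Such an approximation is all that the generalization analysis of \cite{GKK} requires. Allowing gaps therefore raises the number of queries from polynomial to exponential, although the doubling dimension stays $O(k)$.

\section{Equilateral sets under edit metrics}\label{sec:edit}

\begin{thm}\label{thm:edit}
For every edit metric $\rho$ and any two distinct letters $a,b$, there is a constant $\eta>0$ such that $\{a,b\}^k$ contains an equilateral set of size at least $2^{\eta k}$ for all large $k$.
\end{thm}

Here is the idea. We write a codeword many times, alternating between two encodings. When two such strings are aligned in the obvious way, the cost depends on the two codewords. When one string is shifted by one copy, each encoding faces the other, and the cost does not depend on the codewords at all. The encodings are chosen so that the shifted alignment is the cheaper one. Most of the work lies in showing that no third alignment improves on it, even slightly.

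Several ingredients have precedents. Backurs and Indyk \cite{BI} cap a distance by a competing alignment, but they encode the two strings by different maps, which is not possible here. Lemma~\ref{lem:blocks} adapts the embedding of $K_{2,n}$ by Andoni et al.\ \cite{ADGIR}. Our frame is a periodic variant of the synchronization strings of Haeupler and Shahrasbi \cite{HS}. The use of such strings to keep blocks aligned, as in Lemma~\ref{lem:stretch}(a), follows \cite{BDG}.

Scale $c$ so that the three distances among $a,b,\bot$ lie in $[1,C]$. Then every column is either \emph{free} or costs at least $1$. Put $\chi=w(ab)\in[2,2C]$ and $\delta=1/64$. The binary entropy of $\delta$ satisfies $\Ent(\delta)<0.117$. We will need two standard facts.

\begin{lem}\label{lem:basic}
(a) $\rho(u,v)\ge|w(u)-w(v)|$, with equality if $u$ is a subsequence of $v$.
(b) Removing a common prefix or suffix from two strings does not change their distance.
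\end{lem}
\begin{proof}
For (a), apply the triangle inequality in each column. For equality, place the extra letters of $v$ against gaps.

For (b), it suffices to show $\rho(u,v)\le\rho(eu,ev)$ for a letter $e$. Take an optimal alignment of $eu$ and $ev$. If the two initial letters share a column, or both face gaps, erase their columns. Otherwise one of them faces a later letter $f$, and the other faces a gap. Replace these two columns by one in which $f$ faces a gap. The cost does not grow, since $w(f)\le w(e)+c(e,f)$.
\end{proof}

\paragraph*{Blocks}
The two encodings use the following five strings, which we call \emph{blocks}.

\begin{lem}\label{lem:blocks}
There are strings $A_0,A_1,B_0,B_1,B_2$ over $\{a,b\}$, of length at most $g=g(C)$, such that $\rho(A_i,B_j)=\chi$ for all $i,j$, while $\rho(A_0,A_1)=\rho(B_i,B_j)=2\chi$ for $i\ne j$.
\end{lem}
\begin{proof}
Let $u=aabb$ and $r=\lceil4C\rceil$, and set
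\[
A_0=u^{2r},\qquad A_1=u^{2r+1},\qquad B_j=u^{jr}\,ab\,u^{(2-j)r}.
\]
Each $B_j$ contains $A_0$ as a subsequence and is a subsequence of $A_1$. By Lemma~\ref{lem:basic} and the triangle inequality, it remains only to prove $\rho(ab\,u^t,u^t\,ab)\ge2\chi$ for $t\ge r$.

An alignment of smaller cost has fewer than $t$ non-free columns. So some copy of $u$ in the first string occupies four consecutive free columns. It faces one of the $t$ copies of $u$ in the second string, since $aa$ occurs nowhere else. Cut the alignment just before these columns. On each side of the cut, the two weights differ by an odd multiple of $\chi$. The cost is thus at least $2\chi$, a contradiction.
\end{proof}

\paragraph*{The frame}
Let $K$ be a multiple of $16$ that is sufficiently large in terms of $C$. Let $m$ be a sufficiently large even integer, and put $s=Km$.

Consider a sequence $(z_p)_{p\in\mathbb Z}$ over $\{a,b\}$ with period $s$. Call two integer intervals $I,J$ of the same size $\ell$ \emph{similar} if there is an order-preserving matching of at least $(1-\delta)\ell$ pairs $(p,q)\in I\times J$, each with $z_p=z_q$ and $p\not\equiv q\pmod s$.

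\begin{lem}\label{lem:frame}
There is such a sequence $z$, and a union of $m/2$ residue classes modulo $m$ whose members we call \emph{active}, with the following properties.
\begin{itemize}
\item[(a)] No two intervals of size $s$, equal or not, are similar.
\item[(b)] If $i$ is active, $p\le iK<p'$, and $I=\{p+1,\dots,p'-1\}$ has $K\le|I|\le s$, then $I$ is not similar to itself.
\item[(c)] Every string in $\{a,b\}^{s/16}$ is a subsequence of $z_1\cdots z_s$.
\end{itemize}
\end{lem}
\begin{proof}
Choose $z_1,\dots,z_s$ uniformly at random, and fix $I,J$ of size $\ell\le s$. There are at most $2^{2\Ent(\delta)\ell}$ candidate matchings. Each defines a loopless graph on the residues modulo $s$ with at least $(1-\delta)\ell$ non-isolated vertices. A spanning forest of this graph has at least half as many edges, and the equalities along its edges are independent. Hence $I$ and $J$ are similar with probability at most
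\[
2^{2\Ent(\delta)\ell-(1-\delta)\ell/2}\le2^{-\ell/4}.
\]

So (a) fails with probability at most $s^22^{-s/4}$. A given $i$ violates the conclusion of (b) with probability at most $\sum_{\ell\ge K}(\ell+1)2^{-\ell/4}\le1/8$. By Markov's inequality, with probability at least $3/4$ there are $m/2$ residue classes that can be declared active. Finally, with probability tending to $1$, at least $s/16$ of the $s/2$ pairs $z_{2i-1}z_{2i}$ equal $ab$. This implies (c).
\end{proof}

A \emph{framed string} has the form
\[
z_1\cdots z_K\ \pi_1\ z_{K+1}\cdots z_{2K}\ \pi_2\ \cdots,
\]
where each $\pi_i$ is a block, and $\pi_i=B_0$ unless $i$ is active. We call $z_p$ a \emph{frame letter} and say that $\pi_i$ fills \emph{slot} $i$. The string divides into \emph{rounds}, each with $s$ frame letters and $m$ slots. Let $Z$ be the round whose slots all hold $B_0$, and let $W=w(Z)$. For $K\ge g$ we have $s\le W\le2Cs$.

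In an alignment, an \emph{anchor} is a column that pairs a frame letter $z_p$ of the first string with a frame letter $z_q$ of the second, where $p\equiv q\pmod s$. Its \emph{level} is the integer $(p-q)/s$. Avoiding anchors is expensive:

\begin{lem}\label{lem:noanchor}
Let $U,U'$ be substrings of framed strings, whose frame letters are indexed by intervals $I,J$, and let $\ell=|I|$. Suppose that either (i) $\ell\ge s$, or (ii) $I$ is as in Lemma~\ref{lem:frame}(b) and $J$ is a translate of $I$ by a multiple of $s$. Then every alignment of $U$ and $U'$ without anchors costs at least $\delta\ell/8$.
\end{lem}
\begin{proof}
Let $e$ be the number of non-free columns. Note that a substring with $\ell'$ frame letters has at most $g(\ell'/K+1)$ block letters.

In case (ii), $I$ and $J$ are not similar. So more than $\delta\ell$ frame letters of $U$ either lie in a non-free column or face a block letter. Thus $\delta\ell<e+2g\ell/K$, and $e\ge\delta\ell/2$ for large $K$.

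In case (i), the alignment contains $\lfloor\ell/s\rfloor\ge\ell/(2s)$ disjoint pieces with exactly $s$ frame letters of $U$ each. It therefore suffices to prove $e\ge\delta s/4$ when $\ell=s$. Suppose otherwise. Then
\[
|J|\le|U|+e\le s+2gm+e\le2s.
\]
So $U'$ has at most $3gm$ block letters, and some interval $J'$ of size $s$ contains all but $2gm+e$ elements of $J$. Since $I$ and $J'$ are not similar, $\delta s<e+3gm+(2gm+e)$. For $K\ge10g/\delta$ this gives $e>\delta s/4$, a contradiction.
\end{proof}

The columns strictly between two consecutive anchors form a \emph{stretch}. The stretch is \emph{flat} if the two anchors have the same level. It is a \emph{jump of size $j$} if their levels differ by $j\ge1$.

\begin{lem}\label{lem:stretch}
Consider a stretch in an alignment of framed strings with blocks $\pi_i$ and $\pi'_i$. Suppose it contains $t$ slots of the first string.
\begin{itemize}
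\item[(a)] If it is flat at level $\lambda$, it costs at least $\sum_i\rho(\pi_i,\pi'_{i-\lambda m})$, summed over these $t$ slots.
\item[(b)] If it is a jump of size $j$, it costs at least $jW+\chi t-C_1jm$. Here $C_1$ depends only on $C$, and in particular not on $K$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\ell$ be the number of frame letters of the first string in the stretch. Then $\ell\ge(t-1)K$.

(a) If none of the slots is active, the sum is zero. If $t=1$, the claim follows from Lemma~\ref{lem:basic}(b). Otherwise $\ell\ge tK/2\ge K$ and Lemma~\ref{lem:noanchor} applies. For large $K$ the cost is then at least $\delta Kt/16\ge2\chi t$, while each term of the sum is at most $2\chi$.

(b) Suppose first that $\ell\ge32Cjs/\delta$. Then $\delta\ell/16\ge jW$. Also $t\le2\ell/K$, so $\delta\ell/16\ge\chi t$ for large $K$. The claim now follows from Lemma~\ref{lem:noanchor}.

Otherwise $t\le32Cjm/\delta+1$. The frame letters on the two sides of the stretch differ by exactly $j$ periods of $z$, which weigh at least $j(W-Cgm)$. The blocks on either side weigh at most $Cg(t+jm)$. By Lemma~\ref{lem:basic}(a) the cost is at least $jW-Cg(t+2jm)$, and the bound on $t$ gives the claim.
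\end{proof}

\paragraph*{The construction}
Two random elements of $\{0,1\}^{m/2}\times\{0,1,2\}^{m/2}$ differ in $\frac{14}{24}m$ coordinates on average. By Hoeffding's inequality, at most an $e^{-m/288}$ fraction of the elements differ from a given one in fewer than $\frac{13}{24}m$ coordinates. Greedy selection gives a code $\mathcal C$ of size $\lceil e^{m/288}\rceil$ with Hamming distance at least $\frac{13}{24}m$.

For $x\in\mathcal C$, let $P_x$ be the round whose active slots hold $A_{x_1},\dots,A_{x_{m/2}}$. Let $Q_x$ be the round whose active slots hold $B_{x_{m/2+1}},\dots,B_{x_m}$. Define the \emph{slotwise cost} of two equally long sequences of rounds as the sum of the distances between corresponding blocks. By Lemma~\ref{lem:blocks},
\begin{align}
&P_x\text{ against }Q_y\text{ or }Z\text{ has slotwise cost exactly }\chi m/2, &&\text{for all }x,y;\label{eq:odd}\\
&P_xQ_x\text{ against }P_yQ_y\text{ has slotwise cost at least }\tfrac{13}{12}\chi m, &&\text{for }x\ne y.\label{eq:even}
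\end{align}

We also give each $x\in\mathcal C$ a string $H_x\in\{a,b\}^{s/16}$. These strings will all have the same weight and satisfy
\begin{equation}\label{eq:head}
\rho(H_x,H_y)\ge\delta s/16\qquad\text{for }x\ne y.
\end{equation}
To find them, let $\ell=s/16\ge m$. Two strings of length $\ell$ within distance $\delta\ell$ have a common subsequence of length $\lceil(1-\delta)\ell\rceil$. So each string is within this distance of at most $2^{(2\Ent(\delta)+\delta)\ell}\le2^{\ell/4}$ strings. Greedy selection gives $2^{3\ell/4}$ strings satisfying \eqref{eq:head}. At least a $1/(\ell+1)$ fraction of them have the same number of $a$'s, which is more than we need.

Now put $M=\lceil12(2CK+1)\rceil$ and
\[
T=2W+(M+1)\chi m.
\]
Since $T=O(m)$, we may fix an integer $R$, independent of $m$, with $\delta Rs/8>T$. Define
\[
F(x)=H_x\ Z^{3R}\ (P_xQ_x)^MP_x\ Z^{3R}\ H_x .
\]
The part between the two copies of $H_x$ is a framed string. We call its $2M+1$ middle rounds the \emph{data}, and the two copies of $Z^{3R}$ the \emph{buffers}. The role of $H_x$ is to penalize alignments that begin the shift late or end it early.

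\begin{proof}[Proof of Theorem~\ref{thm:edit}]
We claim that $\rho(F(x),F(y))=T$ for all distinct $x,y\in\mathcal C$. This implies the theorem. Indeed, the strings have length $O(m)$, so we may take $m=\Omega(k)$ with all lengths at most $k$. At least $|\mathcal C|/k$ of the strings have the same length. A common suffix brings this length to $k$ without changing distances.

\medskip\noindent\emph{Upper bound.}
Align the prefix $H_xZ$ of $F(x)$ with the prefix $H_y$ of $F(y)$. By Lemma~\ref{lem:frame}(c), $H_y$ is a subsequence of $Z$, so this costs $w(H_xZ)-w(H_y)=W$. Likewise align the suffix $H_x$ with the suffix $ZH_y$, at cost $W$. Align the remaining rounds in order, block against block. Exactly $2M+2$ pairs of rounds are of the kind in \eqref{eq:odd}, and all other pairs consist of two copies of $Z$. The total cost is $T$.

\medskip\noindent\emph{Lower bound.}
Suppose that some alignment costs less than $T$. On either side of any cut, the lengths of the two strings then differ by less than $T<Rs$. Hence the middle third of the left buffer of $F(x)$ is aligned with a substring of the left buffer of $F(y)$. By Lemma~\ref{lem:noanchor} and the choice of $R$, it contains an anchor, say of level $\lambda$. Counting from the right end, we similarly find an anchor of some level $\lambda'$ that joins the middle third of the right buffer of $F(x)$ to the right buffer of $F(y)$.

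The prefixes ending at the first anchor have the form $H_xZ^{i+\lambda}Z'$ and $H_yZ^iZ'$, where $Z'$ is a prefix of $Z$. By Lemma~\ref{lem:basic} and \eqref{eq:head}, they cost at least $|\lambda|W$, and at least $\delta s/16$ if $\lambda=0$. The same bounds, with $\lambda'$, hold for the suffixes starting at the second anchor.

Let $V$ be $|\lambda|+|\lambda'|$ plus the total size of the jumps between these two anchors. This is the length of a closed walk on the integers that starts at $0$ and visits all the levels in between. So $V$ is even, and those levels lie in $[-V/2,V/2]$. We distinguish three cases.

\smallskip\noindent\emph{Case 1: $V=0$.}
All stretches between the two anchors are flat at level $0$. By Lemma~\ref{lem:stretch}(a) and \eqref{eq:even}, the cost is at least $\frac{13}{12}M\chi m$. This is at least $T$, because $M\chi m/12\ge(2CK+1)\chi m\ge2W+\chi m$.

\smallskip\noindent\emph{Case 2: $V=2$ and $\lambda\lambda'\ne0$.}
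There are no jumps, and $\lambda=\lambda'=\pm1$. The prefixes and suffixes cost at least $2W$. The two anchors enclose the data of $F(x)$ and at least one more round on each side. By Lemma~\ref{lem:stretch}(a) and \eqref{eq:odd}, the stretches between them cost at least $(2M+2)\chi m/2$. The total is at least $T$.

\smallskip\noindent\emph{Case 3: $V\ge4$, or $V=2$ and $\lambda\lambda'=0$.}
Consider the $M$ copies of $P_xQ_x$ in $F(x)$. Discard each copy that has slots on both sides of an end of a jump. There are at most $V$ jumps, so this discards at most $2V$ copies. Discard also the first $V/2$ and the last $V/2$ copies.

Each remaining copy contributes at least $\chi m$ to the bounds of Lemma~\ref{lem:stretch}. If its slots lie in a single jump, it contributes $2\chi m$ through the term $\chi t$. Otherwise its slots lie in flat stretches of a single level, and the two corresponding rounds of $F(y)$ belong to the data. Then \eqref{eq:odd} applies if the level is odd, and \eqref{eq:even} applies if it is even.

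Put $D=\delta s/16$ if $\lambda\lambda'=0$, and $D=0$ otherwise. Adding up all parts, the cost is at least
\[
VW+D-C_1Vm+(M-3V)\chi m\ \ge\ T+(V-2)W+D-(C_1+4\chi)Vm .
\]
If $V\ge4$ then $(V-2)W\ge KVm/2$. If $V=2$ then $D=\delta KVm/32$. In both situations the cost is at least $T$, provided $K\ge32(C_1+4\chi)/\delta$.

\smallskip
Every case contradicts our assumption, and the claim follows.
\end{proof}

\section{Equilateral sets under earthmover distance}\label{sec:emd}

\begin{thm}\label{thm:emd}
The space $\X_k$ contains an equilateral set of size $2^{\Omega(k^{1/6})}$.
\end{thm}

For $x,y\in\{-1,1\}^m$, let $\theta(x,y)$ be the fraction of coordinates in which they differ. Say that a function $f$ on $[0,1]$ is \emph{realizable with $N$ points} if some map $G$ from $\{-1,1\}^m$ to $N$-point multisets in the plane satisfies
\[
\mc(G(x),G(y))=f(\theta(x,y))\qquad\text{for all }x,y.
\]
Our goal is to realize a function that is constant on an interval independent of $m$.

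Finitely many maps $G_i$ can be combined with arbitrary weights $\omega_i\ge0$. Scale $G_i$ by $\omega_i$, and translate the images so far apart that no optimal matching connects two of them. The union then has matching cost $\sum_i\omega_i\,\mc(G_i(x),G_i(y))$. For example, $f(\theta)=\theta$ is realizable with $m$ points, one for each coordinate.

We will use two less obvious realizable functions. The first is decreasing and convex on part of its domain. It relies on the known fact that earthmover distance is not of negative type, even on the corners of a square (see \cite[Section 8.3]{PC}).

\begin{lem}\label{lem:poly}
Let $\kappa=(\sqrt2-1)/8$ and $\xi=1-2\theta$. The polynomial
\[
p(\theta)=1+\kappa+\kappa\xi^2-\xi^3-\kappa\xi^4-\kappa\xi^6
\]
is realizable with $16m^6$ points.
\end{lem}
\begin{proof}
Take the unit square with corners $(\pm1,0)/\sqrt2$ and $(0,\pm1)/\sqrt2$. We assign two corners to each triple of signs $(\tau,u,v)$. If $\tau=1$, take the side $\{(u,0)/\sqrt2,\,(0,v)/\sqrt2\}$. If $\tau=-1$, take the horizontal diagonal when $u=1$ and the vertical one when $u=-1$. The matching cost is $1$ between a side and a diagonal, and $\sqrt2$ between adjacent sides. It is $2$ between opposite sides and between the two diagonals.

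Consider the expected cost between a uniformly random triple and its coordinatewise product with a fixed triple $(\bar\tau,\bar u,\bar v)$. It is $1$ if $\bar\tau=-1$. If $\bar\tau=1$, it is $0$, $1+\frac{\sqrt2}2$, $\frac{\sqrt2}2$, $2$ for $(\bar u,\bar v)=(1,1)$, $(-1,1)$, $(1,-1)$, $(-1,-1)$ respectively. In all cases it equals
\begin{equation}\label{eq:square}
1+(1+\bar\tau)\left(\kappa-\tfrac38\bar u-\tfrac18\bar v-\kappa\bar u\bar v\right).
\end{equation}

For each $\sigma\in\{-1,1\}^3$ and $(i_1,\dots,i_6)\in[m]^6$, map $x$ to the two corners assigned to
\[
\bigl(\sigma_1x_{i_1}x_{i_2},\ \ \sigma_2x_{i_1}x_{i_3}x_{i_4},\ \ \sigma_3x_{i_1}x_{i_5}x_{i_6}\bigr).
\]
Combine these $8m^6$ maps with equal weights summing to $1$. For random indices, the signs $\zeta_j=x_{i_j}y_{i_j}$ are independent with mean $\xi$. The resulting cost is the expectation of \eqref{eq:square} with $\bar\tau=\zeta_1\zeta_2$, $\bar u=\zeta_1\zeta_3\zeta_4$ and $\bar v=\zeta_1\zeta_5\zeta_6$. Here $\bar\tau$ has mean $\xi^2$, and each of $\bar u,\bar v,\bar\tau\bar u,\bar\tau\bar v$ has mean $\xi^3$. The means of $\bar u\bar v$ and $\bar\tau\bar u\bar v$ are $\xi^4$ and $\xi^6$. Substituting gives $p(\theta)$.
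\end{proof}

A polynomial that vanishes at $0$ cannot be a positive constant on an interval, so we also need a more flexible family. Call $\phi:[0,1]\to\R$ \emph{admissible} if it is concave, nondecreasing and $1$-Lipschitz, with $\phi(0)=0$. Fix the constants
\[
\eps=\tfrac1{16},\qquad\alpha=\sqrt{1+4\eps^2}-1,\qquad\beta=2\bigl(\sqrt{1+\eps^2}-1\bigr).
\]

\begin{lem}\label{lem:concave}
For every admissible $\phi$, the function
\[
f_\phi(\theta)=\theta\,\bigl(20+\beta+2\eps(1-\theta)+\alpha\phi(\theta)\bigr)
\]
is realizable with $O(m^3)$ points.
\end{lem}
\begin{proof}
The $40m$ integer points on the boundary of $[0,10m]^2$ form a cycle of unit edges. Color them alternately red and blue. The cycle splits into two perfect matchings. On the bottom side, the edges $[10i-9,10i-8]$ for $i\in[m]$ belong to one of them, which we call $M_1$. The edges $[10i-4,10i-3]$ belong to the other, $M_2$.

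Given $x,y$ and $t\in\{0,\dots,m\}$, we move the endpoints of these $2m$ edges vertically. On the $i$th chosen edge of $M_1$, the red point goes to height $\eps x_i$ and the blue point to height $\eps y_i$. On the chosen edges of $M_2$, the first $t$ blue points go to height $-\eps$ and all other endpoints to height $\eps$. Denote the resulting red and blue sets by $R_t(x)$ and $B_t(y)$. With $h=m\,\theta(x,y)$, the matchings $M_1$ and $M_2$ now cost $(20+\beta)m+\alpha h$ and $(20+\beta)m+\alpha t$. We claim that one of them is optimal, so that
\begin{equation}\label{eq:min}
\mc(R_t(x),B_t(y))=(20+\beta)m+\alpha\min(h,t).
\end{equation}

Let $M'$ be any red--blue perfect matching, and call its edges outside the cycle \emph{long}. For a long edge $e$, take a shortest arc of the cycle between its endpoints. The length $L_e$ of this arc is odd. Put $\Lambda=\sum_eL_e$. Before the points were moved, $e$ had length at least $\max(2,L_e/2)\ge1+L_e/4$. At that stage $M'$ therefore cost at least $\Lambda/4$ more than either of $M_1,M_2$.

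Give weight $1$ to each cycle edge of $M'$. For each long edge, add the weights $1,-1,1,\dots,1$ along its arc. The weights at every vertex now sum to $1$. So they equal some integer $j$ on all of $M_1$, and $1-j$ on all of $M_2$. Say $j\ge1$; otherwise exchange the roles of $M_1$ and $M_2$. Then every edge of $M_1\setminus M'$ lies on one of the arcs, so $|M_1\,\triangle\,M'|\le2\Lambda$. Moving the points changes each edge length by at most $2\eps$. It thus changes the difference between the costs of $M'$ and $M_1$ by at most $4\eps\Lambda=\Lambda/4$. This proves \eqref{eq:min}.

For two sets of the same color we have
\[
\mc(R_t(x),R_t(y))=\mc(B_t(x),B_t(y))=2\eps h,
\]
because each of the $h$ points that change position must travel at least $2\eps$.

For $i\in[m]$, let $G_{i,t}(x)$ be $R_t(x)$ if $x_i=1$, and $B_t(x)$ otherwise. The sets $G_{i,t}(x)$ and $G_{i,t}(y)$ have different colors for a $\theta$ fraction of the indices $i$. Combining these $m$ maps with weights $1/m^2$ therefore realizes $f_{\phi_t}$, where $\phi_t(\theta)=\min(\theta,t/m)$.

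Finally, let $d_t=m\bigl(\phi(\frac tm)-\phi(\frac{t-1}m)\bigr)$ for $t\in[m]$, and set $d_0=1$ and $d_{m+1}=0$. The weights $\omega_t=d_t-d_{t+1}$, for $0\le t\le m$, are nonnegative and sum to $1$. At multiples of $1/m$ we have $\phi=\sum_t\omega_t\phi_t$, and hence $f_\phi=\sum_t\omega_tf_{\phi_t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:emd}]
Since $p=1+\kappa+\kappa\xi^2+O(\xi^3)$, we can fix $\theta_0$ slightly below $1/2$ with $p(\theta_0)>0$, $p'(\theta_0)<0$ and $p''(\theta_0)>0$. Let $\psi(\theta)=\theta-\theta^2/2$. Choose $\lambda>0$ so large that
\[
\lambda p''(\theta_0)+f_\psi''(\theta_0)\ge0
\qquad\text{and}\qquad
\mu:=-\lambda p'(\theta_0)-f_\psi'(\theta_0)\ge0.
\]
The polynomial $E(\theta)=\lambda p(\theta)+\mu\theta+f_\psi(\theta)$ then satisfies $E'(\theta_0)=0$, $E''(\theta_0)\ge0$ and $T:=E(\theta_0)>0$. Near $\theta_0$, define
\[
\phi(\theta)=\psi(\theta)+\frac{T-E(\theta)}{\alpha\theta}.
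\]
At $\theta_0$, this function has the same value and derivative as $\psi$, and its second derivative is at most $-1$. So on some closed interval $I\subset(0,1)$ with $\theta_0$ in its interior,
\[
\phi''(\theta)<0\qquad\text{and}\qquad0<\phi'(\theta)<\phi(\theta)/\theta<1.
\]
Extend $\phi$ to the left of $I$ by a segment to the origin, and to the right of $I$ by a constant. The extension is admissible, and
\[
\lambda p(\theta)+\mu\theta+f_\phi(\theta)=E(\theta)+\alpha\theta\bigl(\phi(\theta)-\psi(\theta)\bigr)=T
\qquad\text{for all }\theta\in I.
\]
None of these choices depends on $m$. By Lemmas~\ref{lem:poly} and~\ref{lem:concave}, the left-hand side is realized by a map $G$ with $O(m^6)$ points.

Choose $r\in(0,\frac12)$ with $2r(1-r)=\theta_0$. Draw vectors in $\{-1,1\}^m$ whose coordinates independently equal $1$ with probability $r$. By Hoeffding's inequality, a given pair has $\theta(x,y)\notin I$ with probability $e^{-\Omega(m)}$. A union bound gives $2^{\Omega(m)}$ vectors with $\theta(x,y)\in I$ for every pair. Any two of their images under $G$ have matching cost exactly $T$.

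Take $m=\Omega(k^{1/6})$ such that $G$ uses at most $k$ points. Combine $G$ with a constant map to reach exactly $k$ points, and rescale into the unit square.
\end{proof}

The proof of Lemma~\ref{lem:ddim} bounds equilateral sets in $\X_k$ by $5^{2k}$. We do not know whether size $2^{\Omega(k)}$ is attainable.

\end{document}
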